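\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\oE}{\mathsf{E}}
\newcommand{\oF}{\mathsf{F}}
\newcommand{\oQ}{\mathsf{Q}}
\newcommand{\oR}{\mathsf{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\nubin}{\nu_{\mathrm{bin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
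\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Worst-Case Tail Index of Randomized Kaczmarz with Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Kaczmarz (RK) with averaging combines $q$ independent row updates and
lengthens their mean by a relaxation parameter $\alpha$, which governs the
speedup. We study how far its mean-square guarantee extends to higher moments,
for uniform weights, squared-norm sampling and parameters at which that guarantee
gives convergence. If $\alpha>2$, the limiting error has only finitely many
moments on every inconsistent system. Consider all systems with
$\sigma_{\max}^2(\mA)/\norm{\mA}_F^2\le s$. For $3\le\alpha\le q$ and
$\alpha s\le1$, we show that the worst-case number of finite moments has order
$\frac q\alpha(1+\log\frac1{\alpha s})$, with no restriction on the dimension or
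the smallest singular value. For $3\le\alpha\le q$, a scalar binomial equation
determines this number up to a factor $1+\delta$ and an additive constant
depending only on $\delta$. It is asymptotic to $\frac3{\log3}\log\frac1{qs}$
when $\alpha=q\ge4$ and $qs\to0$. When $(q-1)s>1$, the relaxation parameter that
optimizes the mean-square guarantee can make any prescribed moment above the
second infinite.
\end{abstract}

\section{Introduction}
Imaging and data fitting produce linear systems that are too large to handle
more than a few rows at a time. Let $\mA\in\R^{m\times n}$ and $b\in\R^m$, and
consider
\begin{equation*}
  \mA x=b .
\end{equation*}
Throughout, $\mA$ has full column rank and its rows $\mA_i$ are nonzero. We write
$x^\star=\mA^\dagger b$ for the least-squares solution and
$r^\star=b-\mA x^\star$ for its residual. The system is \emph{consistent} if
$r^\star=0$ and \emph{inconsistent} otherwise. The matrix
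\[
  \mH=\mA^\top\mA/\norm{\mA}_F^2
\]
has trace one, and we denote its extreme eigenvalues by $s_{\min}$ and
$s_{\max}$. Unmarked norms are Euclidean or operator norms, logarithms are
natural, and $\norm{Y}_{L^\nu}=(\E\norm{Y}^\nu)^{1/\nu}$.

\subsection{Randomized Kaczmarz with Averaging}
RK projects the iterate onto one randomly chosen equation at a time
\cite{SV09}. Moorman, Tu, Molitor and Needell \cite{MTMN} analyzed the parallel
update
\begin{equation}\label{eq:update}
  x^{k+1}=x^k-\frac1q\sum_{i\in\tau_k}w_i\,
  \frac{\mA_ix^k-b_i}{\norm{\mA_i}^2}\,\mA_i^\top .
\end{equation}
Each of $q$ threads independently contributes one index to $\tau_k$, choosing
$i$ with probability $p_i$. Except in Section~\ref{sec:weights}, we take
$w_i=\alpha$ and $p_i=\norm{\mA_i}^2/\norm{\mA}_F^2$. In this case the error
$e^k=x^k-x^\star$ satisfies \cite[Corollary~1]{MTMN}
\begin{equation}\label{eq:ms}
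\begin{gathered}
  \E\bigl[\norm{e^{k+1}}^2\mid e^k\bigr]
  \le\rho\norm{e^k}^2+\frac{\alpha^2\norm{r^\star}^2}{q\norm{\mA}_F^2},\\
  \rho=\max_{\lambda\in\operatorname{spec}\mH}
  \Bigl\{(1-\alpha\lambda)^2+\frac{\alpha^2}{q}\lambda(1-\lambda)\Bigr\}.
\end{gathered}
\end{equation}
The following standing assumption says exactly that $\rho<1$ for every matrix
with $s_{\max}\le s$.

\begin{assumption}\label{ass}
The parameters satisfy $q\ge2$, $0<s<1$ and $0<\alpha<2q/(1+(q-1)s)$.
\end{assumption}

The mean error along the slowest direction is multiplied by $1-\alpha s_{\min}$
at each iteration. A speedup that grows with the number of threads therefore
requires $\alpha$ to grow as well.

\subsection{The Tail Index}
When $\alpha>2$, a sample of nearly parallel rows can enlarge the error. The
bound \eqref{eq:ms} shows that such samples are harmless in mean square, but says
nothing about higher moments. If $\rho<1$, then $e^k$ converges in distribution
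to a limit $e^\infty$, described in Section~\ref{sec:moments}.

\begin{definition}
The \emph{tail index} of a system is
$\nu(\mA,b)=\sup\{\nu:\E\norm{e^\infty}^\nu<\infty\}$. The \emph{worst-case tail
index} $\nu^\star=\nu^\star(q,\alpha,s)$ is the infimum of $\nu(\mA,b)$ over all
systems, of all sizes, with $s_{\max}\le s$.
\end{definition}

Equivalently, $\nu(\mA,b)$ is the supremum of the exponents $\nu$ for which
$\Prob(\norm{e^\infty}>t)=O(t^{-\nu})$. It thus limits every high-probability
bound on the convergence horizon. From \eqref{eq:ms} we know that
$\nu^\star\ge2$.

\subsection{Contributions}
For $\alpha>2$ we prove
\[
  \nu_0\le\nu^\star\le\nubin,
\]
where $\nu_0$ is given by a one-dimensional minimization and $\nubin$ solves
$\E|1-\frac\alpha q\Bin(q,s)|^\nu=1$. The left inequality comes with a rate and a
horizon for each moment of order between $2$ and $\nu_0$. The right inequality
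comes from systems in which each equation involves one unknown. When $1/s$ is an
integer, one such system also defeats all positive weights and probabilities
whose mean step is at least as long.

For $3\le\alpha\le q$ we show that these systems are asymptotically the worst:
$\nu^\star/\nubin\to1$ whenever $\nubin\to\infty$. If also $\alpha s\le1$, then
$\nu^\star$ is within absolute constant factors of
$\frac q\alpha(1+\log\frac1{\alpha s})$. Finally, for $(q-1)s>1$, we show that the
guarantee \eqref{eq:ms} at the relaxation parameter suggested in \cite{MTMN}
extends to no fixed moment above the second.

\subsection{Organization}
Section~\ref{sec:moments} gives the moment bound, and Section~\ref{sec:heavy}
gives the examples and treats general weights. Section~\ref{sec:sharp} shows that
the two sides match. Section~\ref{sec:alpha} applies the results to two proposed
relaxation parameters. Proofs are collected in the appendices.

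\subsection{Related Work}
Strohmer and Vershynin \cite{SV09} proved the mean-square rate of RK, and Needell
\cite{Needell10} bounded its horizon on inconsistent systems. Averaged updates
with long steps were analyzed for consistent systems by Richt\'arik and
Tak\'a\v{c} \cite{RT20} and Necoara \cite{Necoara19}, and for inconsistent
systems in \cite{MTMN}. Averaging over time removes the horizon of RK
\cite{EGW}. These guarantees concern first and second moments.

That random affine recursions have power-law tails is classical
\cite{Kesten73,Goldie91}, and the equation for $\nubin$ is the Kesten--Goldie
equation of our example. G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ21}
and Hodgkinson and Mahoney \cite{HM21} brought this theory to stochastic gradient
descent; see also \cite{DM24}. For Gaussian data, the tail index is shown in
\cite{GSZ21} to fall with the step size and rise with the batch size. Jiao and
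Keller-Ressel \cite{JK24} give explicit bounds for a diffusion approximation. The
presence of heavy tails is therefore expected. Our subject is their worst case
over all matrices, for the discrete iteration.

The closest general moment bounds are those of Durmus et al.\ \cite{Durmus21},
which build on the estimates for random matrix products in \cite{HNTW22}. They
also show by example that polynomial dependence on the failure probability is
unavoidable for linear stochastic approximation with a fixed step. Their upper
bounds weigh the fluctuation of a step against the contraction of its mean, so the
range of moments they certify shrinks with $s_{\min}$. The range obtained here
does not depend on $s_{\min}$. For recent high-probability bounds under
interpolation, see \cite{GPP26}.

Lemma~\ref{lem:moments} is related to the matrix Chernoff inequality
\cite{Tropp12}, which controls a trace. Bounding a matrix moment one word at a
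time is an established technique \cite{Buchholz01}; we use it to obtain a
semidefinite bound that retains a factor of $\mH$. Lemma~\ref{lem:tail} combines
the Hoeffding decomposition \cite{Hoeffding48} with the argument behind the
Davis--Kahan theorem \cite{DK70}.

\section{Higher Moments of RK with Averaging}\label{sec:moments}
Put $\omega=\alpha/q$ and $a_i=\mA_i^\top/\norm{\mA_i}$. The error obeys
$e^{k+1}=\mC_ke^k+\eta_k$, where
\[
  \mS_k=\sum_{i\in\tau_k}a_ia_i^\top,\qquad
  \mC_k=\mI-\omega\mS_k,\qquad
  \eta_k=\omega\sum_{i\in\tau_k}\frac{r_i^\star}{\norm{\mA_i}}\,a_i .
\]
We omit $k$ when discussing a single iteration. The pairs $(\mC_k,\eta_k)$ are
independent and identically distributed. We have $\E\eta=0$ because
$\mA^\top r^\star=0$, and $\E\norm{\mC v}^2\le\rho\norm v^2$ by \eqref{eq:ms}.
Reversing the order of the first $k$ pairs shows that
$e^k-\mC_{k-1}\cdots\mC_0e^0$ has the law of the sum of the first $k$ terms of
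\begin{equation}\label{eq:series}
  e^\infty=\sum_{j\ge0}\mC_0\cdots\mC_{j-1}\eta_j .
\end{equation}
This series converges in $L^2$, and its law is stationary for the iteration.

We compare $\mS$ with the scalar variables
\[
  N\sim\Bin(q,s),\qquad\widetilde N\sim1+\Bin(q-1,s),
\]
which are related by $j\,\Prob(N=j)=qs\,\Prob(\widetilde N=j)$. The next lemma is
proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $\mX_1,\dots,\mX_q$ be independent and identically distributed symmetric
matrices with $0\preceq\mX_j\preceq\mI$ and $\E\mX_j=\mH\preceq s\mI$. Their sum
$\mS$ satisfies
\[
  \E\,\mS^{k+1}\preceq q\,\E[\widetilde N^k]\,\mH\qquad(k=0,1,2,\dots).
\]
Consequently $\E[\mS\exp(t\mS)]\preceq q\,\E[\exp(t\widetilde N)]\,\mH$ for all
$t\ge0$.
\end{lemma}

The factor $\mH$ is what removes $s_{\min}$ from the analysis. A direction that
is seldom contracted is, in the same proportion, seldom expanded.

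\subsection{General Result}
Write $\KL us=u\log\frac us+(1-u)\log\frac{1-u}{1-s}$, and use the same symbol
for the relative entropy of two laws.

\begin{definition}\label{def:nu0}
For $1\le z\le q$ let $J(z)=(q-1)\KL{\frac{z-1}{q-1}}{s}$. For $\alpha>2$ define
\[
  \nu_0=\nu_0(q,\alpha,s)=\min_{2/\omega<z\le q}\frac{J(z)}{\log(\omega z-1)},
\]
and for $\alpha\le2$ define $\nu_0=\infty$.
\end{definition}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, $\nu^\star\ge\nu_0$. More precisely, suppose
$s_{\max}\le s$ and $2\le\nu<\nu_0$, and put
\[
  \beta=\frac{1/\nu-1/\nu_0}{1/2-1/\nu_0},\qquad
  R_\nu=\Bigl(\sum_ip_i\frac{|r_i^\star|^\nu}{\norm{\mA_i}^\nu}\Bigr)^{1/\nu}.
\]
Then for every $x^0$ and every $k$,
\begin{equation}\label{eq:horizon}
  \norm{e^k}_{L^\nu}\le\rho^{\beta k/2}\norm{e^0}
  +\frac{(\nu-1)\,\alpha R_\nu}{\sqrt{q\beta(1-\rho)}} .
\end{equation}
\end{theorem}

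The proof is in Appendix~\ref{app:upper}. At $\nu=2$ we have $\beta=1$ and
$R_2=\norm{r^\star}/\norm{\mA}_F$, so the square of the last term is the horizon
given by \eqref{eq:ms}. The rate and the horizon depend on $s_{\min}$ through
$\rho$, while the admissible range of $\nu$ does not.

\section{Heavy Tails}\label{sec:heavy}
Theorem~\ref{thm:upper} gives all moments when $\alpha\le2$. No inconsistent
system has all moments for a larger $\alpha$. This statement and
Theorems~\ref{thm:lower} and~\ref{thm:weights} are proved in
Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:every}
Suppose Assumption~\ref{ass} holds, $s_{\max}\le s$ and $\alpha>2$. If
$r_i^\star\ne0$, then $\nu(\mA,b)\le q\log(1/p_i)/\log(\alpha-1)$.
\end{proposition}

\subsection{Separable Systems}
Given positive numbers $s_1\ge\dots\ge s_n$ with sum one, consider the $2n$
equations
\begin{equation}\label{eq:example}
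  \sqrt{s_l}\,x_l=\sqrt{s_l},\qquad\sqrt{s_l}\,x_l=-\sqrt{s_l}
  \qquad(l=1,\dots,n).
\end{equation}
Here $x^\star=0$ and $\mH$ is diagonal with entries $s_l$, so every spectrum
occurs. If $s_1=s$, the first diagonal entry of $\mC$ has the law of
$1-\omega N$. The function
\[
  \phi(\nu)=\E|1-\omega N|^\nu
\]
is convex, and $\phi(2)<1$ by Assumption~\ref{ass}. For $\alpha>2$ it tends to
infinity, so there is a unique $\nubin=\nubin(q,\alpha,s)>2$ with
$\phi(\nubin)=1$.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass} holds and $\alpha>2$. On the system
\eqref{eq:example} with $s_1=s$,
\[
  \Prob\bigl(\norm{e^\infty}>\omega t\bigr)
  \ge\tfrac14\,\Prob(N\ge1)\,\bigl((\alpha-1)t\bigr)^{-\nubin}
  \qquad(t\ge1).
\]
Hence $\nu^\star\le\nubin$. Moreover, for each integer $j$ with
$2/\omega<j\le q$,
\begin{equation}\label{eq:binupper}
  \nubin\le\frac{J(j)+\log(3j^{3/2})}{\log(\omega j-1)}
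  \le\frac{(j-1)\log\frac j{qs}+\log(3j^{3/2})}{\log(\omega j-1)} .
\end{equation}
\end{theorem}

For example, $q=\alpha=4$ and $s=0.01$ give $\nu_0\approx10.5$ and
$\nubin\approx12.7$. With these parameters, every system with $s_{\max}\le0.01$
has a finite tenth moment and some have an infinite thirteenth.

\subsection{General Weights and Probabilities}\label{sec:weights}
Let $\mP$, $\mW$ and $\mD$ be the diagonal matrices with entries $p_i$, $w_i$ and
$\norm{\mA_i}$. The general analysis in \cite{MTMN} uses the coupling
\begin{equation}\label{eq:coupling}
  \mP\mW\mD^{-2}=\frac{\alpha}{\norm{\mA}_F^2}\,\mI .
\end{equation}
One might hope to use the freedom left by \eqref{eq:coupling} to lighten the
tails. In general this is impossible, even if the coupling is dropped and only
the length of the mean step is kept.

\begin{theorem}\label{thm:weights}
Suppose Assumption~\ref{ass} holds with $s=1/n$ and $\alpha>2$. Apply
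\eqref{eq:update} to \eqref{eq:example} with $s_1=\dots=s_n=1/n$, using any
positive weights and probabilities such that
$\mA^\top\mP\mW\mD^{-2}\mA\succeq\alpha\mH$. Then for every $x^0$ and every
$\nu>\nubin(q,\alpha,1/n)$, the moment $\E\norm{e^k}^\nu$ grows exponentially in
$k$.
\end{theorem}

In the other direction, the guarantee on the tail index extends to coupled
weights.

\begin{corollary}\label{cor:weights}
Suppose \eqref{eq:coupling} holds, $q\ge2$, $s_{\max}\le s<1$, and
$w=\max_iw_i$ satisfies $w+(q-1)\alpha s<2q$. Then the limiting error of
\eqref{eq:update} exists and has tail index at least $\nu_0(q,w,\alpha s/w)$.
\end{corollary}

\section{The Worst-Case Tail Index}\label{sec:sharp}
Theorems~\ref{thm:upper} and~\ref{thm:lower} already determine the order of
$\nu^\star$. All corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:order}
If $3\le\alpha\le q$ and $\alpha s\le1$, then
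\[
  \frac q\alpha\Bigl(1+\log\frac1{\alpha s}\Bigr)-1
  \le\nu^\star\le
  11\,\frac q\alpha\Bigl(1+\log\frac1{\alpha s}\Bigr).
\]
The left inequality does not require $\alpha\ge3$.
\end{corollary}

Since $\nu^\star\ge2$, the product $\alpha\nu^\star$ is within constant factors
of $q(1+\log\frac1{\alpha s})$. Up to the logarithm, the threads are a budget
shared between speed and finite moments. We next find the leading constants.

\subsection{Linear Speedup}
Suppose $\alpha$ is proportional to $q$ and $qs$ is small. The tails are then
produced by small clusters of nearly parallel rows. A cluster has an integer
size, whereas Definition~\ref{def:nu0} minimizes over real $z$, so we need a finer
estimate than Lemma~\ref{lem:moments}.

For a unit vector $v$, define a probability measure $\mu$ on $(0,q]$ by
\begin{equation}\label{eq:mu}
  \int f\,d\mu=\frac{\E[v^\top\mS f(\mS)v]}{q\,v^\top\mH v}.
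\end{equation}

\begin{lemma}\label{lem:tail}
Suppose $s_{\max}\le s$. If $j\ge1$ is an integer and
$(\sqrt j+\sqrt{qs})^2\le j+\varepsilon/2$, then
\[
  \mu\bigl([j+\varepsilon,\infty)\bigr)
  \le\Bigl(\frac{4(j+1)\,qs}{\varepsilon^2}\Bigr)^j .
\]
\end{lemma}

Thus exceeding $j$ by any fixed amount costs the same power of $qs$ as reaching
$j+1$ does for $\widetilde N$.

\begin{theorem}\label{thm:few}
Fix $\omega_1\in(0,1]$. As $qs\to0$, uniformly over $3\le\alpha\le q$ with
$\omega\ge\omega_1$, both $\nu^\star$ and $\nubin$ equal
\[
  (1+o(1))\,c\,\log\frac1{qs},\qquad\text{where}\quad
  c=\min_{\substack{j\in\mathbb Z\\2/\omega<j\le q}}\frac{j-1}{\log(\omega j-1)} .
\]
In particular, $c=3/\log3$ when $\alpha=q\ge4$.
\end{theorem}

Lemma~\ref{lem:tail} and Theorem~\ref{thm:few} are proved in
Appendix~\ref{app:few}. For $\alpha=q\ge4$ the minimum is at $j=4$, which
corresponds to four threads drawing parallel rows and tripling the error.

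\subsection{Any Number of Threads}
The separable systems remain asymptotically extremal without any restriction on
$q/\alpha$ beyond $q/\alpha\ge1$, and up to the edge of Assumption~\ref{ass}.

\begin{theorem}\label{thm:sharp}
For every $\delta>0$ there is a constant $K_\delta$ such that
\[
  \nu^\star\le\nubin\le(1+\delta)\,\nu^\star+K_\delta
\]
whenever Assumption~\ref{ass} holds and $3\le\alpha\le q$. Furthermore, for fixed
$\alpha\ge3$ and $0<s<2/\alpha$,
\begin{equation}\label{eq:limit}
  \lim_{q\to\infty}\frac{\nu^\star}{q}
  =\min_{2/\alpha<u\le1}\frac{\KL us}{\log(\alpha u-1)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\section{The Suggested Relaxation Parameters}\label{sec:alpha}
When $(q-1)(s_{\max}-s_{\min})>1$, the minimizer of $\rho$ found in
\cite[Theorem~2]{MTMN} and the choice of Richt\'arik and Tak\'a\v{c} \cite{RT20}
are, respectively,
\[
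  \alpha^\star=\frac{2q}{1+(q-1)(s_{\min}+s_{\max})},\qquad
  \alpha_{\mathrm{RT}}=\frac q{1+(q-1)s_{\max}} .
\]
Both were proposed with consistent systems in mind, so the next statement covers
that case too.

\begin{corollary}\label{cor:alpha}
Fix $q$ and $s<1$ with $(q-1)s>1$.
\begin{enumerate}
\item Let $\nu>2$. For every spectrum with $s_1=s$ and $s_n$ sufficiently small,
the choice $\alpha^\star$ gives $\E\norm{e^\infty}^\nu=\infty$ on
\eqref{eq:example}. On a consistent system with the same matrix and
$e^0_1\ne0$, it makes $\E\norm{e^k}^\nu$ grow exponentially.
\item The choice $\alpha_{\mathrm{RT}}$ gives $\nu(\mA,b)\ge(q-1)s$ on every
system with $s_{\max}=s$.
\end{enumerate}
\end{corollary}

The quantity $1-\rho$ is concave in $\alpha$ and vanishes at zero, and
$\alpha^\star/2\le\alpha_{\mathrm{RT}}\le\alpha^\star$. Passing from
$\alpha_{\mathrm{RT}}$ to $\alpha^\star$ therefore improves $1-\rho$ by a factor
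of at most two. In exchange, a guaranteed tail index that grows linearly with $q$
is replaced by one that can be arbitrarily close to $2$.

\section{Conclusion}
The mean-square guarantee for RK with averaging extends to a range of higher
moments that depends only on $q$, $\alpha$ and $s_{\max}$. For $3\le\alpha\le q$,
separable systems determine the end of this range asymptotically as it becomes
long. We have not decided whether $\nu^\star=\nubin$ exactly. The matching results
also leave out $2<\alpha<3$ and $\alpha>q$, where we prove only the two bounds
$\nu_0\le\nu^\star\le\nubin$.

\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Work in the Hilbert space of square-integrable $\R^n$-valued functions of
$(\mX_1,\dots,\mX_q)$, with inner product
$\langle\psi,\chi\rangle=\E[\psi^\top\chi]$. Let $\oE_j$ be the orthogonal
projection that averages over $\mX_j$, and let $\oR_j$ be multiplication by
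$\mX_j^{1/2}$. Then $\norm{\oR_j}\le1$, and $\oE_j$ commutes with $\oE_l$ and
$\oR_l$ for $l\ne j$. Since $\oE_j\psi$ is independent of $\mX_j$, we have
$\norm{\oR_j\oE_j\psi}^2=\langle\oE_j\psi,\mH\oE_j\psi\rangle$. Therefore
\begin{equation}\label{eq:half}
  \norm{\oR_j\oE_j}=\norm{\oE_j\oR_j}\le\sqrt s,\qquad
  \norm{\oR_j\oE_jv}^2=v^\top\mH v\quad\text{for constant }v .
\end{equation}

Expand $\mS^{k+1}$ into words, and fix a word $(j_0,\dots,j_k)$ with $d$ distinct
letters. Its contribution to $v^\top\E[\mS^{k+1}]v$ is
\[
  \langle v,\oR_{j_0}\oR_{j_0}\cdots\oR_{j_k}\oR_{j_k}v\rangle .
\]
For each letter $j$ in the word, write $v=\oE_jv$ on both sides and move the two
copies of $\oE_j$ inward until each meets an $\oR_j$. They meet different
factors, because $\oR_j$ occurs at least twice. The product now consists of $d$
blocks $\oE_j\oR_j$, $d$ blocks $\oR_j\oE_j$, and contractions. By
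\eqref{eq:half}, the two blocks at the ends each contribute
$(v^\top\mH v)^{1/2}$, and the other $2d-2$ each contribute at most $\sqrt s$. The
contribution of the word is thus at most $s^{d-1}v^\top\mH v$.

Writing $N$ as a sum of $q$ independent Bernoulli variables shows that the sum of
$s^d$ over all words is $\E N^{k+1}=qs\,\E\widetilde N^k$. This proves the first
claim. The second follows by summing the exponential series. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first reduce the theorem to a statement about one iteration.

\begin{lemma}\label{lem:reduce}
Suppose $\rho<1$, $2<\bar\nu\le\infty$, and
$\norm{\mC v}_{L^{\bar\nu}}\le\norm v$ for all $v\in\R^n$. Then
\eqref{eq:horizon} holds for $2\le\nu<\bar\nu$, with $\bar\nu$ in place of $\nu_0$
in the definition of $\beta$, and $\nu(\mA,b)\ge\bar\nu$.
\end{lemma}

\begin{proof}
Since $1/\nu=\beta/2+(1-\beta)/\bar\nu$, H\"older's inequality gives
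$\norm{\mC v}_{L^\nu}\le\rho^{\beta/2}\norm v$. By independence,
\[
  \norm{\mC_{k-1}\cdots\mC_0e^0}_{L^\nu}\le\rho^{\beta k/2}\norm{e^0},\qquad
  \norm{\mC_0\cdots\mC_{j-1}\eta_j}_{L^\nu}
  \le\rho^{\beta j/2}\norm{\eta}_{L^\nu}.
\]
For $\nu\ge2$, martingale differences $Y_j$ in $\R^n$ satisfy
\[
  \Bigl\lVert\sum_jY_j\Bigr\rVert_{L^\nu}^2\le(\nu-1)\sum_j\norm{Y_j}_{L^\nu}^2 ;
\]
this is the case of single-column matrices in \cite{RX16}, see also
\cite[Section~4]{HNTW22}. Applied to the $q$ summands of $\eta$, it gives
$\norm\eta_{L^\nu}^2\le(\nu-1)\alpha^2R_\nu^2/q$. The terms of \eqref{eq:series}
are also martingale differences. Hence the series and all its partial sums have
squared $L^\nu$ norm at most
\[
  \frac{(\nu-1)^2\alpha^2R_\nu^2}{q(1-\rho^\beta)} .
\]
The inequality $1-\rho^\beta\ge\beta(1-\rho)$ and the triangle inequality finish
the proof.
\end{proof}

If $\alpha\le2$, then $\norm\mC\le1$ because $0\preceq\mS\preceq q\mI$, and
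Lemma~\ref{lem:reduce} applies with $\bar\nu=\infty$. If $\nu_0\le2$, the theorem
follows from $\nu^\star\ge2$. Assume now that $\alpha>2$ and $\nu_0>2$. For a unit
vector $v$, Jensen's inequality in an eigenbasis of $\mC$ gives
\begin{equation}\label{eq:jensen}
  \norm{\mC v}^\nu\le v^\top|\mC|^\nu v\qquad(\nu\ge2).
\end{equation}
It therefore suffices to show that $\E|\mC|^{\nu_0}\preceq\mI$.

Let $\Lambda(t)=\log\E\exp(t\widetilde N)$, whose Legendre transform on $[1,q]$ is
$J$. Assumption~\ref{ass} says that $\E\widetilde N<2/\omega$, so
$J(2/\omega)>0$ and the ratio in Definition~\ref{def:nu0} tends to infinity at the
left endpoint. The ratio is increasing near $q$, since $J'(z)\to\infty$ there. Its
minimum is thus attained at an interior point $z_*$.

At $z_*$ the functions $J(z)$ and $\nu_0\log(\omega z-1)$ have the same value and
the same slope
\[
  t=\frac{\nu_0\omega}{\omega z_*-1}\in(0,\nu_0\omega).
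\]
Their common tangent is $tz-\Lambda(t)=t(z-z_0)$, where $z_0=\Lambda(t)/t>0$. Put
$g(z)=\exp(t(z-z_0))$. By concavity of the logarithm,
$(\omega z-1)^{\nu_0}\le g(z)$ for $z\ge1/\omega$. For $0\le z\le1/\omega$ we have
$(1-\omega z)^{\nu_0}\le\exp(-\nu_0\omega z)\le\exp(-tz)$.

Both of these bounds lie below
\[
  h(z)=1+\frac z{z_0}\bigl(g(z)-1\bigr).
\]
Indeed, $h-g=(z/z_0-1)(g-1)\ge0$. For $z\ge z_0$ we have $h(z)\ge1\ge\exp(-tz)$.
For $0\le z\le z_0$, convexity of the exponential gives
\[
  h(z)\ge1-\frac z{z_0}\bigl(1-\exp(-tz_0)\bigr)\ge\exp(-tz).
\]
Thus $|1-\omega z|^{\nu_0}\le h(z)$ for all $z\ge0$. By Lemma~\ref{lem:moments},
\[
  \E|\mC|^{\nu_0}\preceq\E h(\mS)
  =\mI+\frac1{z_0}\Bigl(\exp(-\Lambda(t))\,\E[\mS\exp(t\mS)]-q\mH\Bigr)
  \preceq\mI ,
\]
as required. \qed

\section{Proofs of Proposition~\ref{prop:every} and
Theorems~\ref{thm:lower} and~\ref{thm:weights}}\label{app:lower}

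\subsection{Proof of Proposition~\ref{prop:every}}
Let $Y=\mA_ie^\infty-r_i^\star$. Since $\E e^\infty=0$, the variable $Y$ is not
almost surely zero. If all threads draw row $i$, the next iteration multiplies $Y$
by $1-\alpha$. Stationarity gives
$\E|Y|^\nu\ge p_i^q(\alpha-1)^\nu\,\E|Y|^\nu$, so the moment is infinite whenever
$p_i^q(\alpha-1)^\nu>1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $N_k$ count the threads that draw an equation for $x_1$ in iteration $k$, and
let $Z_k$ be the sum of the signs of their right-hand sides. Given $N_k$, the
variable $Z_k$ is a sum of $N_k$ independent fair signs. In particular,
$\Prob(Z_k\ne0)\ge\frac12\Prob(N\ge1)$. By \eqref{eq:series},
\[
  e_1^\infty=\omega\sum_{k\ge0}M_kZ_k,\qquad M_k=\prod_{j<k}(1-\omega N_j).
\]
The process $|M_k|^{\nubin}$ is a martingale with mean one. It tends to zero
almost surely, because $\sum_k\E M_k^2<\infty$. Let $T$ be the first $k$ with
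$|M_k|>t$. Each factor of $M_k$ has modulus at most $\alpha-1$, so
$|M_{\min(k,T)}|\le(\alpha-1)t$. Optional stopping and bounded convergence give
\[
  1\le\bigl((\alpha-1)t\bigr)^{\nubin}\,\Prob(T<\infty).
\]
The event $\{T=k\}$ is independent of $Z_k$. Changing the sign of $Z_k$ preserves
the joint law of all the variables, and it preserves the event
$\{T=k,\,Z_k\ne0\}$. On that event it changes $e_1^\infty$ by more than
$2\omega t$. Hence $|e_1^\infty|>\omega t$ with conditional probability at least
$1/2$. Summing over $k$ proves the tail bound.

For \eqref{eq:binupper}, keep only the terms $N=0$ and $N=j$ in
$\phi(\nubin)=1$. This gives
\[
  (\omega j-1)^{\nubin}\le\frac{\Prob(N\ge1)}{\Prob(N=j)}
  \le\frac{qs}{\Prob(N=j)}=\frac j{\Prob(\widetilde N=j)} .
\]
For integers $0<l<k$ and $u=l/k$, one has
$\binom kl u^l(1-u)^{k-l}\ge(8l(1-u))^{-1/2}$ \cite[Lemma~4.7.1]{Ash65}. It
follows that $\Prob(\widetilde N=j)\ge\exp(-J(j))/\sqrt{8j}$ for $j<q$. The same
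bound holds for $j=q$, where the probability equals $\exp(-J(q))$. This proves the
first inequality. The second uses $\KL us\le u\log(u/s)$ for $u\ge s$, with
$u=(j-1)/(q-1)\le j/q$. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}
Choose $l$ so that the two equations for $x_l$ have total probability at most
$1/n$. Let $V_j$ be the weight of the row drawn by thread $j$ if that row is one
of these two, and let $V_j=0$ otherwise. The recursion for $e_l^k$ is affine, with
multiplier $1-\frac1q\sum_jV_j$. By hypothesis,
\[
  \E V_j=(\mA^\top\mP\mW\mD^{-2}\mA)_{ll}=\alpha'/n
  \quad\text{for some }\alpha'\ge\alpha .
\]
Using independent auxiliary randomness, enlarge $\{V_j\ne0\}$ to an event $B_j$ of
probability exactly $1/n$. Then $\E[V_j\mid1_{B_j}]=\alpha'1_{B_j}$, and Jensen's
inequality gives
\[
  \Phi:=\E\Bigl|1-\frac1q\sum_jV_j\Bigr|^\nu
  \ge\E\Bigl|1-\frac{\alpha'}qN\Bigr|^\nu .
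\]
The right side is convex in $\alpha'$, equals one at $\alpha'=0$, and exceeds one
at $\alpha'=\alpha$. Hence $\Phi>1$.

Consider two runs $e^k$ and $\tilde e^k$ from $x^0$ that use independent samples in
the first iteration and the same samples afterward. They have the same law, so
\[
  2\norm{e^{k+1}}_{L^\nu}\ge\norm{e_l^{k+1}-\tilde e_l^{k+1}}_{L^\nu}
  =\Phi^{k/\nu}\norm{e_l^1-\tilde e_l^1}_{L^\nu}.
\]
The last factor is positive. Indeed, $x_l$ stays fixed if neither of its equations
is drawn, and it moves if all threads draw one of the two that $x^0$ violates.
Both events have positive probability. \qed

\section{Proofs of Lemma~\ref{lem:tail} and Theorem~\ref{thm:few}}\label{app:few}
Throughout this appendix, $\theta=qs$.

\subsection{Proof of Lemma~\ref{lem:tail}}
We use the Hilbert space of Appendix~\ref{app:moments}, on which
$\mS=\sum_l\oR_l^2$ acts by multiplication. For $U\subseteq\{1,\dots,q\}$ put
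\[
  \Pi_U=\prod_{l\in U}(1-\oE_l)\prod_{l\notin U}\oE_l,\qquad
  \oQ_d=\sum_{|U|\le d}\Pi_U .
\]
The $\Pi_U$ are mutually orthogonal projections that sum to the identity. We say
that vectors in the range of $\oQ_d$ have degree at most $d$. For such a vector
$\psi$,
\begin{equation}\label{eq:degree}
  \sum_l\norm{(1-\oE_l)\psi}^2=\sum_U|U|\,\norm{\Pi_U\psi}^2\le d\norm\psi^2,
  \qquad
  \sum_l\norm{\oR_l\oE_l\psi}^2\le\theta\norm\psi^2 .
\end{equation}
Split $\psi=\oE_l\psi+(1-\oE_l)\psi$ in
$\langle\psi,\mS\psi\rangle=\sum_l\norm{\oR_l\psi}^2$. The triangle inequality and
\eqref{eq:degree} give
\begin{equation}\label{eq:diag}
  \norm{\oQ_d\mS\oQ_d}\le(\sqrt d+\sqrt\theta)^2 .
\end{equation}

The operator $\oR_l^2$ maps the range of $\Pi_U$ into that of
$\Pi_{U\cup\{l\}}+\Pi_{U\setminus\{l\}}$. It therefore raises the degree by at most
one, and only its part $(1-\oE_l)\oR_l^2\oE_l$ raises it at all. For $\psi$ as
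above and $\chi$ in the range of $\oQ_{d+1}-\oQ_d$,
\[
  \langle\chi,\mS\psi\rangle
  =\sum_l\langle\oR_l(1-\oE_l)\chi,\oR_l\oE_l\psi\rangle .
\]
By Cauchy--Schwarz and \eqref{eq:degree},
\begin{equation}\label{eq:offdiag}
  \norm{\oQ_d\mS(\oQ_{d+1}-\oQ_d)}\le\sqrt{(d+1)\theta}.
\end{equation}

Let $z=j+\varepsilon$, let $\oF$ be the spectral projection of $\mS$ onto
$[z,\infty)$, and put $u_d=\norm{\oQ_d\oF}$. Since $\mS\succeq z$ on the range of
$\oF$, we have $zu_d\le\norm{\oQ_d\mS\oF}$. We also have
$\oQ_d\mS=\oQ_d\mS\oQ_{d+1}$, so \eqref{eq:diag} and \eqref{eq:offdiag} yield
\[
  zu_d\le(\sqrt d+\sqrt\theta)^2u_d+\sqrt{(d+1)\theta}\;u_{d+1}.
\]
For $1\le d\le j$, the hypothesis now gives
$u_d^2\le4(j+1)\theta\varepsilon^{-2}u_{d+1}^2$. As $u_{j+1}\le1$,
\[
  u_1^2\le\bigl(4(j+1)\theta/\varepsilon^2\bigr)^j .
\]
Finally, $\mS v$ has degree at most one, and
$\norm{\mS v}^2\le(1+\theta)\,q\,v^\top\mH v$ by Lemma~\ref{lem:moments}. Hence
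\[
  \mu([z,\infty))=\frac{\langle v,\mS\oF v\rangle}{q\,v^\top\mH v}
  \le\frac{\norm{\oF\oQ_1\mS v}^2}{z\,q\,v^\top\mH v}
  \le\frac{1+\theta}{z}\,u_1^2\le u_1^2 ,
\]
where the last step uses $\theta\le\varepsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}
We may assume $\theta<1$, so that Assumption~\ref{ass} holds. The integer
$\lceil3/\omega\rceil$ is at most $q$, which shows that
$c\le\bar c:=3/(\omega_1\log2)$. Also $c\ge1$, because $\omega\le1$. Fix an
integer $j_0\ge2$ such that $\bar c\log z\le z-2$ for all $z\ge j_0$. An integer
$j$ attaining $c$ satisfies $j-1\le\bar c\log j$, so $j<j_0$. Using this $j$ in
\eqref{eq:binupper} gives
\[
  \nu^\star\le\nubin\le c\log(1/\theta)+O(1),
\]
with a constant depending only on $\omega_1$.

For the lower bound, fix $\delta\in(0,1)$ and set
$\nu=(1-\delta)c\log(1/\theta)$, which exceeds $2$ for small $\theta$. Take any
matrix with $s_{\max}\le s$ and any unit vector $v$. By \eqref{eq:jensen} and
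\eqref{eq:mu},
\begin{equation}\label{eq:drift}
  \E\norm{\mC v}^\nu
  \le1+q\,v^\top\mH v\int\frac{|1-\omega z|^\nu-1}{z}\,d\mu(z).
\end{equation}
The integrand is at most $-\omega$ for $z\le1/\omega$, and at most
$-1/z+(\omega z-1)^\nu$ for $z>1/\omega$. In both cases it is at most
\[
  -\frac\omega{1+z}+(\omega z-1)_+^\nu .
\]
Lemma~\ref{lem:moments} gives $\int z\,d\mu\le1+\theta$. By Jensen's inequality,
the first term therefore integrates to at most $-\omega_1/3$. We show that the
integral of the second tends to zero, uniformly in the parameters, the matrix and
$v$. Put $\varepsilon=\delta/(2\bar c)<1$ and cover $(0,q]$ as follows.

On $(0,1+\varepsilon]$, the second term is at most $\varepsilon^\nu$, which tends
to zero.

Next consider $(j-1+\varepsilon,j+\varepsilon]$ for an integer
$2\le j\le\min(q,j_0)$. For small $\theta$, its mass is $O(\theta^{j-1})$ by
Lemma~\ref{lem:tail}. We have $\omega j-1\le\exp((j-1)/c)$, by the definition of
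$c$ if $j>2/\omega$ and trivially otherwise. On this interval, therefore,
\[
  (\omega z-1)_+^\nu\le\exp\Bigl(\nu\Bigl(\frac{j-1}c+\varepsilon\Bigr)\Bigr)
  =\theta^{-(1-\delta)(j-1+c\varepsilon)} .
\]
Each of these boundedly many intervals contributes $O(\theta^{\delta/2})$.

On $(j_0,q]$ we have $(\omega z-1)_+^\nu\le z^\nu\le\theta^{-(z-2)}$.
Lemma~\ref{lem:moments} with $t=\log(1/\theta)$ gives
\[
  \int\theta^{-(z-1)}\,d\mu\le(1-s+s/\theta)^{q-1}\le3 ,
\]
so this range contributes at most $3\theta$.

The integral in \eqref{eq:drift} is thus negative for all sufficiently small
$\theta$, and Lemma~\ref{lem:reduce} gives $\nu^\star\ge\nu$. Since $\delta$ was
arbitrary, the asymptotic formula follows. For $\omega=1$ and $q\ge4$, the value of
$c$ follows because $l/\log l$ is smallest over the integers $l\ge2$ at $l=3$.
\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
For small $\omega$ we bound $\nubin$ by a change of measure.

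\begin{lemma}\label{lem:tilt}
There are absolute constants $K\ge1$ and $\omega_0>0$ with the following property.
If Assumption~\ref{ass} holds, $\alpha>2$, $\omega\le\omega_0$ and
$3/(2\alpha)\le u\le1$, then
\[
  \nubin\bigl(\log(\alpha u-1)-K\omega\bigr)\le(1+K\omega)\,q\,\KL us .
\]
\end{lemma}

\begin{proof}
Let $P=\Bin(q,s)$ and $Q=\Bin(q,u)$ be two laws for $N$, and let $Y=\omega N-1$.
Under $Q$, the variable $Y$ has mean $y=\alpha u-1\ge1/2$ and variance at most
$\omega(y+1)\le6\omega y^2$. Let $G=\{Y\ge y/2\}$ and $\pi=1-Q(G)$. The Chernoff
bound for the lower tail of a binomial gives
\[
  \pi\le\exp\Bigl(-\frac{y^2}{8\omega(y+1)}\Bigr)
  \le\exp\Bigl(-\frac1{48\omega}\Bigr).
\]
Let $Q'$ be $Q$ conditioned on $G$. This conditioning does not decrease the mean
of $Y$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
\[
  \E_{Q'}\log Y\ge\log y-\frac{6\omega}{1-\pi}.
\]
Splitting the sum that defines $\KL QP=q\,\KL us$ over $G$ and its complement gives
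\[
  q\,\KL us\ge(1-\pi)\,\KL{Q'}P+(1-\pi)\log(1-\pi)+\pi\log\pi .
\]
Hence $\KL{Q'}P\le(1+O(\omega))\,q\,\KL us+O(\omega)$. Finally, by Jensen's
inequality,
\[
  0=\log\E_P|Y|^{\nubin}\ge\nubin\,\E_{Q'}\log Y-\KL{Q'}P .
\]
The additive $O(\omega)$ can be absorbed into $K\omega\nubin$, since $\nubin>2$.
\end{proof}

Fix $\delta>0$. We will choose a large constant $M$ and then a small constant
$\omega_1\le\min(\omega_0,1/2)$, both depending only on $\delta$. Let
\[
  \Delta=2-\omega(1+(q-1)s)\in(0,2)
\]
be the slack in Assumption~\ref{ass}. In terms of $u=(z-1)/(q-1)$ we have
$\omega z=\alpha u+\omega(1-u)$. This affine function equals $2-\Delta$ at $u=s$,
and it equals $2$ at
\[
  u_1=\frac{2-\omega}{\alpha-\omega}\le\frac23 .
\]
In particular, $s<u_1\le2/3$.

\medskip\noindent\emph{Case 1: $\omega\le\omega_1$ and $\Delta\ge M\omega$.}
Let $u_*>u_1$ correspond to a minimizer $z_*$ in Definition~\ref{def:nu0}, and put
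$\ell=\log(\omega z_*-1)$. We first bound $\ell$ from below. The point
$u_2=s+\frac54(u_1-s)\le\frac56$ corresponds to $\omega z=2+\Delta/4$. The function
$f(t)=\KL{s+t}{s}$ satisfies $f(0)=f'(0)=0$ and $f''(t)=1/((s+t)(1-s-t))$. For
$0\le t\le u_1-s$ this gives $f''(5t/4)\le6f''(t)$. Integrating twice yields
$\KL{u_2}s\le10\,\KL{u_1}s$. Therefore
\[
  \nu_0\ell=(q-1)\KL{u_*}s\ge\frac{q-1}{10}\,\KL{u_2}s
  \ge\frac{\nu_0}{10}\log\Bigl(1+\frac\Delta4\Bigr),
\]
and so $\ell\ge\Delta/60\ge M\omega/60$.

Apply Lemma~\ref{lem:tilt} at $u_*$, which is allowed because
$\alpha u_*\ge\omega z_*-\omega\ge3/2$. We have
$\log(\alpha u_*-1)\ge\ell-2\omega$ and
\[
  q\,\KL{u_*}s=\frac q{q-1}\,\nu_0\ell\le(1+\omega)\,\nu_0\ell .
\]
Dividing by $\ell$,
\[
  \nubin\Bigl(1-\frac{60(K+2)}M\Bigr)\le(1+K\omega)(1+\omega)\,\nu_0 .
\]
For large $M$ and small $\omega_1$ we conclude that
\begin{equation}\label{eq:case1}
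  \nu_0\le\nu^\star\le\nubin\le(1+\delta)\nu_0 .
\end{equation}

\medskip\noindent\emph{Case 2: $\omega\le\omega_1$ and $\Delta<M\omega$.}
Here $2>\alpha s\ge2-(M+1)\omega$. Decrease $\omega_1$ so that $\alpha s\ge1$ and
$4K\omega\le1$, and take $u=(2+4K\omega)/\alpha\le1$. Then
$\log(\alpha u-1)\ge2K\omega$ and
\[
  q\,\KL us\le\frac{q(u-s)^2}{s(1-s)}
  =\frac{(\alpha u-\alpha s)^2}{\omega\,\alpha s\,(1-s)}
  \le3(4K+M+1)^2\omega .
\]
Lemma~\ref{lem:tilt} gives $\nubin\le6(4K+M+1)^2/K$, which depends only on
$\delta$.

\medskip\noindent\emph{Case 3: $\omega>\omega_1$.}
By Theorem~\ref{thm:few} there is $\theta_1>0$, depending only on $\delta$, such
that $\nubin\le(1+\delta)\nu^\star$ when $qs\le\theta_1$. When $qs>\theta_1$, the
bound \eqref{eq:binupper} with $j=\lceil3/\omega\rceil\le4/\omega_1$ shows that
$\nubin$ is at most a constant depending only on $\delta$.

\medskip
The three cases prove the first assertion. For \eqref{eq:limit}, fix $\alpha$ and
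$s$ and let $q\to\infty$. Then $\omega\to0$ and $\Delta\to2-\alpha s>0$, so
\eqref{eq:case1} eventually holds for every $\delta$. Thus $\nu^\star/\nu_0\to1$.
Fix $u_0\in(s,2/\alpha)$. For large $q$,
\[
  \frac{q-1}{\nu_0}
  =\max_{u_0\le u\le1}\frac{\log\max\{1,\alpha u-1+\omega(1-u)\}}{\KL us}.
\]
The function being maximized converges uniformly as $\omega\to0$, and
\eqref{eq:limit} follows. \qed

\section{Corollary Proofs}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:weights}}
The coupling gives $\sum_ip_iw_i=\alpha$, so $w\ge\alpha$ and
$s'=\alpha s/w<1$. When thread $j$ draws row $i$, set
$\mX_j=(w_i/w)a_ia_i^\top$. Then $0\preceq\mX_j\preceq\mI$, the mean
$\mH'=(\alpha/w)\mH$ is at most $s'\mI$, and the iteration matrix is
$\mC=\mI-(w/q)\sum_j\mX_j$. The hypothesis on $w$ is Assumption~\ref{ass} for
$(q,w,s')$. By Lemma~\ref{lem:moments},
\[
  \E\mC^2\preceq\mI-w\Bigl(2-\frac wq\bigl(1+(q-1)s'\bigr)\Bigr)\mH'\prec\mI .
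\]
The additive term of the error recursion is bounded, and it has mean zero by
\eqref{eq:coupling}. These are the only facts used to construct \eqref{eq:series}
and to prove finiteness of its moments in Appendix~\ref{app:upper}. That argument
therefore applies with $(q,w,s')$ in place of $(q,\alpha,s)$. \qed

\subsection{Proof of Corollary~\ref{cor:order}}
Put $\gamma=\alpha s$. Assumption~\ref{ass} follows from $\omega\le1$ and
$\gamma\le1$. For the left inequality we may assume $\alpha>2$. Given
$2/\omega<z\le q$, let $y=\omega z-1>1$ and $y'=\omega(z-1)=y+1-\omega$. For
$t\ge0$ we have $\Lambda(t)\le t+qs(\exp(t)-1)$. Taking $t=\log(y'/\gamma)$ in
$J(z)\ge tz-\Lambda(t)$ gives
\[
  \omega J(z)\ge y'\log\frac{y'}\gamma-y'+\gamma
  \ge(y'\log y'-y'+1)+(y'-1)\log\frac1\gamma .
\]
The first term on the right equals $\int_1^{y'}\log t\,dt$, which is at least
$(1-\omega)\log y$. Also $y'-1\ge\log y$. Hence
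$\omega\nu_0\ge1-\omega+\log(1/\gamma)$, and Theorem~\ref{thm:upper} gives the
left inequality.

For the right inequality, use \eqref{eq:binupper} with
$j=\lceil3/\omega\rceil\le\min(q,4/\omega)$. The denominator is at least $\log2$,
and the numerator is at most
\[
  \frac3\omega\log\frac4\gamma+\log(24\,\omega^{-3/2})
  \le\frac1\omega\Bigl(3\log\frac1\gamma+\log1536\Bigr).
\]
Since $\log1536<11\log2$, the claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:alpha}}
As $s_n\to0$, the parameter $\alpha^\star$ increases to
$\bar\alpha=2q/(1+(q-1)s)>2$. The variable $|1-\bar\alpha N/q|$ has second moment
one and is not constant, so its $\nu$th moment exceeds one. By continuity, for
small $s_n$ we have $2<\alpha^\star<\bar\alpha$ and $\phi(\nu)>1$ at
$\alpha=\alpha^\star$. Then $\nubin<\nu$, and Theorem~\ref{thm:lower} gives
$\E\norm{e^\infty}^\nu=\infty$. On a consistent system,
$\E|e_1^k|^\nu=\phi(\nu)^k|e_1^0|^\nu$.

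For the second claim, note that $\alpha_{\mathrm{RT}}\le q$ and
$\alpha_{\mathrm{RT}}s\le1$. Corollary~\ref{cor:order} then gives
$\nu^\star\ge q/\alpha_{\mathrm{RT}}-1=(q-1)s$. \qed

\end{document}
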